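\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Exact Criteria for Sufficiency of the Pointwise Minimum Condition in the Problem of Steering a Nonsmooth System between Two Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the steering of a system with a Lipschitz right-hand side between two given points by controls with values in a parallelepiped. Fominyh reduced this problem to minimizing a penalty functional and obtained a pointwise minimum condition in terms of quasidifferentials. His theorem gives sufficiency only if the functional is already known to vanish. We determine when this hypothesis can be removed. For every Lipschitz system it can be replaced by the vanishing of one explicit vector at one time moment. The main theorem characterizes the problems in which the pointwise condition alone is sufficient and stays so under small perturbations of the data. This is done near a solution, on a sublevel set, and, for a small weight of the terminal penalty, on arbitrary bounded sets. In each case stable sufficiency is equivalent to a quadratic error bound and to the absence of certain extremals. The last criterion is verified for nonsmooth cooperative chains of any dimension and all targets interior to the reachable set. A descent method with pointwise subproblems is shown to satisfy the minimum condition with accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. Under the criteria and an a priori bound on trajectories, its iterates converge strongly, at a geometric rate, to a solution of the control problem.
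\end{abstract}

\section{Introduction}

A standard way to find a control joining two states is to minimize a nonnegative functional whose zeros are the solutions. A descent method, however, can only be expected to find stationary points. One therefore needs to know when a stationary point is a zero.

For systems with a quasidifferentiable right-hand side, \citet{F22} constructed such a functional $I$ in which the trajectory and its derivative are independent variables. Owing to this idea, his minimum condition splits into finite-dimensional inclusions, one for each time moment. His Theorem~5.3 says that these inclusions are necessary for a solution and that they are sufficient if $I=0$. The equality $I=0$ already means that the problem is solved, so the theorem leaves open what the inclusions themselves imply. Convergence of the associated descent method is also left open.

Let us review later and related work. The same scheme is applied to differential inclusions in \citet{F23,F24}. Sufficiency is again stated under the hypothesis $I=0$, and a weak form of convergence is obtained for special integrands. Quasidifferentials of general integral functionals are computed in \citet{D21}. In \citet{D23} an exact penalty method is shown to converge to approximately critical points when the data are given as differences of convex functions. \citet{A26} assumes that the subdifferential of a penalty term is separated from zero, for dynamics differentiable in the state, and verifies this for the terminal part of the penalty. It is classical that the absence of abnormal extremals implies local controllability \citep{C83}. A recent sufficient condition for controllability and an endpoint error bound is given by \citet{BM26}. Closest in aim are the least-squares methods of \citet{P14} and \citet{MT22}. The latter paper proves that critical points are zeros for a wave equation with a differentiable nonlinearity and unconstrained controls.

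We keep Fominyh's functional and his pointwise condition, and prove the following.
\begin{enumerate}
\item For every Lipschitz system, quasidifferentiable or not, the condition is necessary for a local minimum. It is sufficient for a solution as soon as an explicit vector-function $p$ has one zero (Theorem~\ref{T1}).
\item The condition alone is sufficient, stably under perturbations, \emph{if and only if} a certain differential inclusion has no solution with the prescribed end values. In that case $I$ is bounded by a multiple of the squared residual of the condition (Theorem~\ref{T2}, the main result).
\item The global form of this criterion holds for a class of nonlinear nonsmooth systems with one bounded control, whenever the target is interior to the reachable set (Theorem~\ref{T3}). The class contains the train model of \citet{F22}.
\item A method with pointwise subproblems always drives the residual to zero. Under the criteria and an a priori bound it converges geometrically to a solution (Theorems~\ref{T4} and~\ref{T5}).
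\end{enumerate}
The global forms of statements 2--4 require a small weight on the terminal penalty. Such weights are already suggested in \citet{F22}. All the other statements apply to the unweighted functional.

\section{Basic Definitions and Notation}

Sections~3 and~4 introduce the problem and the functional. The minimum conditions are proved in Section~5, and the method is studied in Section~6. Examples, a discussion and a summary occupy Sections~7--9.

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms of $L^2[0,T]$, $L^\infty[0,T]$. Relations between measurable functions hold almost everywhere.

The \emph{slope} \citep{DMT80} of a function $F$ on a set $D\subset\R^d$ at a point $\zeta\in D$ is
$$
\limsup_{D\ni\eta\to\zeta}\frac{\max\{F(\zeta)-F(\eta),0\}}{|\eta-\zeta|}.
$$
It vanishes at a local minimum. Adding to $F$ a function with Lipschitz constant $c$ changes the slope by at most $c$. If the slope is at most $c$, then adding $c|\cdot-\,\zeta|$ makes it zero.

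Let $F$ be locally Lipschitz on $\R^d$ and quasidifferentiable at $\zeta$, that is,
$$
F'(\zeta;a)=\max_{v\in\underline\partial F}\langle v,a\rangle+\min_{w\in\overline\partial F}\langle w,a\rangle
$$
with convex compact sets $\underline\partial F$, $\overline\partial F$. The difference quotients converge uniformly in $|a|\le1$. By the minimax theorem, the slope therefore equals
\begin{equation}\label{haus}
-\min_{|a|\le1}F'(\zeta;a)=\max_{w\in\overline\partial F}\ \min_{v\in\underline\partial F}|v+w|,
\end{equation}
which is the Hausdorff deviation of $-\overline\partial F$ from $\underline\partial F$.

We use two standard theorems \citep{CV77}. By the \emph{selection theorem}, a Lebesgue$\,\otimes\,$Borel measurable subset of $[0,T]\times\R^d$ with almost all sections nonempty has a measurable selection. By \emph{Lyapunov's theorem}, for finitely many bounded measurable vector-functions $v_i$ on an interval and measurable weights $\lambda_i\ge0$ with sum one, there is a measurable index $i(t)$ with $\int v_{i(t)}(t)\,dt=\int\sum_i\lambda_i(t)v_i(t)\,dt$.

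\section{Statement of the Problem}

Let $U=\prod_{j=1}^m[\underline u_j,\overline u_j]$. We study the system
\begin{equation}\label{sys}
\dot x=f(x,u,t),\qquad x(0)=x_0\in\R^n,\qquad u(t)\in U,\quad t\in[0,T].
\end{equation}
Throughout the paper $f$ is measurable in $t$. On every bounded set of pairs $(x,u)$ it is bounded and Lipschitz in $(x,u)$, uniformly in $t$. Controls are measurable. The set of endpoints $x(T)$ of the trajectories of \eqref{sys} is denoted by $\mathcal R$.

\medskip
\noindent{\bf Control Problem.} Given $x_T\in\R^n$, find a control whose trajectory satisfies $x(T)=x_T$.
\medskip

For $\delta\in(0,1]$, a \emph{$\delta$-perturbation} of this problem has a target $\tilde x_T$ with $|\tilde x_T-x_T|\le\delta$ and a right-hand side
\begin{equation}\label{pert}
\tilde f(x,u,t)=f(x+s(t),u,t)+h(x,u,t).
\end{equation}
Here $s$ and $h$ are measurable in $t$, $|s|\le\delta$, $|h|\le\delta$, and $h$ is Lipschitz in $(x,u)$ with constant $\delta$. One may view $s$ as an error in the state and $h$ as an error in the model. The problem is a $\delta$-perturbation of itself. All perturbations satisfy the assumptions on $f$ with common constants.

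\section{Reduction to a Variational Problem}

Let $X$ be the space of essentially bounded measurable functions $\xi=(x,z,u)$ with values in $\R^n\times\R^n\times\R^m$, and let $X_R=\{\xi\in X:\|\xi\|_\infty\le R\}$. Put
$$
\varphi(x,z,u,t)=\sum_{i=1}^n|z_i-f_i(x,u,t)|+\sum_{j=1}^m\operatorname{dist}\big(u_j,[\underline u_j,\overline u_j]\big).
$$
Fix a weight $\kappa\in(0,1]$. With $\xi\in X$ associate
$$
y(t)=x_0+\int_0^tz\,d\tau,\quad r=x-y,\quad e=y(T)-x_T,\quad p(t)=\kappa e-\int_t^Tr\,d\tau .
$$
Thus $\dot p=r$ and $p(T)=\kappa e$. The functional to be minimized is
\begin{equation}\label{I}
I(\xi)=\int_0^T\varphi(\xi(t),t)\,dt+S(\xi),\qquad S(\xi)=\frac\kappa2|e|^2+\frac12\|r\|_2^2 .
\end{equation}
For $\kappa=1$ this is the functional of \citet{F22}, who considers it on the subspace $X^0$ where $x$ is continuous and $z,u$ are piecewise continuous. We have $I(\xi)=0$ exactly when $(x,u)$ solves the Control Problem and $z=\dot x$. Such a point $\xi$ is called a \emph{solution}.

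By Fubini's theorem, the $L^2$-gradient of the quadratic functional $S$ is $g=(r,p,0)$. Its Hessian $H$ is a constant self-adjoint operator. For $\Delta=(\Delta x,\Delta z,\Delta u)$ and $\Delta y(t)=\int_0^t\Delta z\,d\tau$ we have
\begin{equation}\label{H}
0\le\langle H\Delta,\Delta\rangle=\kappa|\Delta y(T)|^2+\|\Delta x-\Delta y\|_2^2\le K\|\Delta\|_2^2,\qquad K=1+T+T^2 .
\end{equation}

Define the \emph{residual} $\rho(t)$ as the slope of $\eta\mapsto\varphi(\eta,t)+\langle g(t),\eta\rangle$ at $\xi(t)$. It is bounded. It is measurable because the upper limit may be taken over a countable dense set. We call $\xi$ \emph{stationary} if
\begin{equation}\label{stat}
\rho(t)=0\quad\text{for almost all }t\in[0,T].
\end{equation}

Suppose that $f$ is quasidifferentiable, and let $[\underline\partial(t),\overline\partial(t)]$ be a quasidifferential of $\varphi(\cdot,t)+\langle g(t),\cdot\rangle$ at $\xi(t)$. By \eqref{haus}, $\rho(t)$ is the Hausdorff deviation computed in Fominyh's method, and \eqref{stat} is his condition $-\overline\partial(t)\subset\underline\partial(t)$. (He writes it for all measurable selections of $\overline\partial$, which is equivalent for a measurable mapping $\overline\partial$.) In these terms his Theorem~5.3 reads: a solution is stationary, and a stationary point with $I(\xi)=0$ is a solution.

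\section{Necessary and Sufficient Minimum Conditions}

We begin with a pointwise construction that decreases $I$. A superscript $+$ marks the objects associated with the point $\xi^+$.

\begin{lemma}\label{Lstep}
Let $\xi\in X$ and $M\ge K$. There is a measurable function $\Delta$ such that $\Delta(t)$ minimizes
\begin{equation}\label{sub}
\varphi(\xi(t)+a,t)+\langle g(t),a\rangle+M|a|^2
\end{equation}
over $a\in\R^{2n+m}$. For every such function, $\xi^+=\xi+\Delta$ belongs to $X$ and
\begin{equation}\label{dec}
I(\xi^+)\le I(\xi)-\frac M2\|\Delta\|_2^2,\qquad \rho^+(t)\le|g^+(t)-g(t)-2M\Delta(t)| .
\end{equation}
\end{lemma}

\begin{proof}
Function \eqref{sub} is continuous and coercive in $a$. Its minimum is an infimum over rational points, hence measurable in $t$, and the selection theorem gives $\Delta$. Comparison with $a=0$ yields
\begin{equation}\label{cmp}
\varphi(\xi^+(t),t)+\langle g(t),\Delta(t)\rangle+M|\Delta(t)|^2\le\varphi(\xi(t),t).
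\end{equation}
Since $\varphi\ge0$, the function $\Delta$ is bounded. Integrating \eqref{cmp} and using \eqref{H}, we get the first inequality in \eqref{dec}. Function \eqref{sub} has slope zero at its minimum. The function defining $\rho^+(t)$ differs from it by a smooth term whose gradient there is $g^+(t)-g(t)-2M\Delta(t)$. This gives the second inequality.
\end{proof}

Next we eliminate $z$ from the residual. For $(x,u)\in\R^n\times U$ and $p,q\in\R^n$, let $\sigma(t,x,u,p,q)$ be the slope at $(x,u)$ of the function
$$
(x',u')\mapsto\langle p,f(x',u',t)\rangle+\langle q,x'\rangle\quad\text{on the set }\R^n\times U .
$$
For the same reason as $\rho$, it is Lebesgue$\,\otimes\,$Borel measurable. It is positively homogeneous in $(p,q)$. If $L$ is a Lipschitz constant of $f$ near $(x,u)$, then, omitting the arguments $t,x,u$,
\begin{equation}\label{sig}
|\sigma(p,q)-\sigma(p',q')|\le L|p-p'|+|q-q'|,\qquad |q|\le L|p|+\sigma(p,q).
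\end{equation}
The second inequality follows from the first, since $\sigma(0,q)=|q|$.

\begin{lemma}\label{Lpt}
Let $\xi\in X$, fix $t$, and let $L\ge1$ be a Lipschitz constant of $f(\cdot,\cdot,t)$ near $(x(t),u(t))$. At the moment $t$:

1) $|r|\le L(|p|+2\rho)$;

2) if $\varphi>0$, then $1\le L(|p|+2\rho)$;

3) if $u\in U$, then $\sigma(t,x,u,p,r)\le2L\rho$;

4) if $\varphi=0$ and $L|p|\le1$, then $\rho\le\sigma(t,x,u,p,r)$.
\end{lemma}

\begin{proof}
Move $(x,u)$ to a nearby point $(x',u')$, and move $z$ so that $z-f$ stays fixed. This displacement has length at most $2L|(x',u')-(x,u)|$. It preserves the first sum in $\varphi$ and changes $\langle g,\cdot\rangle$ by
$$
\langle p,f(x',u',t)-f(x,u,t)\rangle+\langle r,x'-x\rangle .
$$
Taking $u'\in U$ gives 3). Moving only $x$, in the direction $-r$, gives $2L\rho\ge|r|-L|p|$, which is 1). If $u_j\notin[\underline u_j,\overline u_j]$, moving $u_j$ towards this segment gives $2L\rho\ge1-L|p|$. If $z_i\ne f_i$, moving $z_i$ alone towards $f_i$ gives $\rho\ge1-|p|$. This proves 2).

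To prove 4), take $\eta=(x',z',u')$ near $\xi(t)$ and let $u''$ be the projection of $u'$ onto $U$. Then $|z'-f(x',u'',t)|\le L\varphi(\eta,t)$, and hence
$$
\varphi(\eta,t)+\langle g,\eta\rangle\ge\langle p,f(x',u'',t)\rangle+\langle r,x'\rangle ,
$$
with equality at $\eta=\xi(t)$. Since $|(x',u'')-(x,u)|\le|\eta-\xi(t)|$, statement 4) follows.
\end{proof}

\begin{theorem}\label{T1}
1) Every local minimum point of $I$ in the $L^2$-norm, on $X$ or on $X^0$, is stationary.

2) For every $R$ there is a constant $C_0$, common to all weights and all perturbations, such that for all $\xi\in X_R$ and $\tau\in[0,T]$
\begin{equation}\label{basic}
\kappa I(\xi)+\|p\|_\infty^2+\|r\|_2^2+\operatorname{mes}B\le C_0\big(\|\rho\|_2^2+|p(\tau)|^2\big),
\end{equation}
where $B=\{t:\varphi(\xi(t),t)>0\}$.

Consequently, $\xi$ is a solution if and only if it is stationary and $p(\tau)=0$ for some $\tau$. In particular, every stationary point with $e=0$ is a solution.
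\end{theorem}

\begin{proof}
Every element of $X$ is the almost everywhere limit of a uniformly bounded sequence of continuous functions, and $I$ is continuous along such sequences. So a local minimum on $X^0$ is a local minimum on $X$. In Lemma~\ref{Lstep} we have $\|\Delta\|_2^2\le2I(\xi)/M$. For large $M$, local minimality gives $I(\xi^+)\ge I(\xi)$. By \eqref{dec}, first $\Delta=0$ and then $\rho=0$. This proves 1).

For 2), take $L\ge1$ valid on the ball of radius $R+1$. Lemma~\ref{Lpt} gives $|\dot p|\le L(|p|+2\rho)$, so by Gronwall's inequality
$$
\|p\|_\infty\le\exp(LT)\big(|p(\tau)|+2L\sqrt T\,\|\rho\|_2\big).
$$
By the same lemma, each of $\|r\|_2^2$ and $\operatorname{mes}B$ is at most $L^2\int_0^T(|p|+2\rho)^2dt$. Finally, $\varphi(\xi(t),t)$ is bounded on $X_R$ by a constant $c$, and
$$
\kappa I(\xi)\le c\operatorname{mes}B+\tfrac12|p(T)|^2+\tfrac12\|r\|_2^2 .
$$
These estimates give \eqref{basic}. At a solution $p\equiv0$, and the last assertions follow.
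\end{proof}

The term $|p(\tau)|^2$ in \eqref{basic} cannot be omitted in general (Example~\ref{Edead}). We now find out when it can.

Let $Q(t,x,u,p)$ be the set of all $q$ such that $\sigma(t,x_k,u_k,p,q)\to0$ for some sequence $(x_k,u_k)\to(x,u)$ in $\R^n\times U$. By \eqref{sig}, we get the same set if $(p,q)$ is replaced here by a sequence $(p_k,q_k)\to(p,q)$. Hence $Q(t,\cdot)$ has a closed graph. Also $|q|\le L|p|$ on $Q(t,x,u,p)$. For a compact set $V\subset U$, the set
$$
\Gamma(t,x,p,V)=\big\{(f(x,u,t),q):\ u\in V,\ q\in Q(t,x,u,p)\big\}
$$
is therefore compact, possibly empty. Consider absolutely continuous solutions of
\begin{equation}\label{ext}
(\dot{\bar x},\dot{\bar p})\in\operatorname{co}\Gamma(t,\bar x,\bar p,V(t)),\qquad\bar x(0)=x_0,\qquad|\bar p(T)|=1 .
\end{equation}
We call $(\bar x,\bar p)$ an \emph{extremal} if \eqref{ext} holds with $V(t)=U$. It is an \emph{extremal along a control} $u^*$ if \eqref{ext} holds with $V(t)=\{u^*(t)\}$; then $\bar x$ is the trajectory of $u^*$. Since $|\dot{\bar p}|\le L|\bar p|$, the function $\bar p$ never vanishes.

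We treat three cases together. Each has a restriction $N_\ell(\delta)$ on the weight and the point, and a condition $E_\ell$ on the extremals of the unperturbed problem. In the first case a solution $(x^*,z^*,u^*)$ is fixed.
\begin{center}
\begin{tabular}{c|l|l}
$\ell$ & $N_\ell(\delta)$ & $E_\ell$: there is no extremal\\ \hline
1 & $\kappa=1$, $I(\xi)\le\delta$, $\|u-u^*\|_2\le\delta$ & along $u^*$\\
2 & $\kappa=1$, $I(\xi)\le\delta$ & with $\bar x(T)=x_T$\\
3 & $\kappa\le\delta$ & with $\bar x(T)-x_T=\alpha\bar p(T)$, $\alpha\ge0$
\end{tabular}
\end{center}
For a perturbed problem, $I$, $p$ and $\rho$ are built from $\tilde f$ and $\tilde x_T$.

\begin{theorem}\label{T2}
For each $\ell\in\{1,2,3\}$ the following statements are equivalent.

a) Condition $E_\ell$ holds.

b) For every $R$ there are $\delta,C>0$ such that, in every $\delta$-perturbation of the problem,
\begin{equation}\label{EB}
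\kappa I(\xi)\le C\int_0^T\rho(t)^2\,dt
\end{equation}
whenever $\xi\in X_R$ and $N_\ell(\delta)$ holds.

c) For every $R$ there is $\delta>0$ such that, in every $\delta$-perturbation of the problem, a point $\xi\in X_R$ satisfying $N_\ell(\delta)$ is a solution if and only if the pointwise condition \eqref{stat} holds.
\end{theorem}

\begin{proof}
Statement b) implies c), because solutions are stationary by Theorem~\ref{T1}.

\emph{Proof that a) implies b).} Suppose that b) fails for some $R$. For every $k$ there are a $(1/k)$-perturbation with data $s_k,h_k$, a weight $\kappa_k$ and a point $\xi_k\in X_R$ satisfying $N_\ell(1/k)$ such that
$$
\kappa_kI_k(\xi_k)>k\|\rho_k\|_2^2 .
$$
Put $\varepsilon_k=|p_k(T)|=\kappa_k|e_k|$. Then $\varepsilon_k\to0$. Indeed, $e_k\to0$ if $\ell=1,2$, while $e_k$ is bounded and $\kappa_k\to0$ if $\ell=3$. Inequality \eqref{basic} with $\tau=T$ gives $(k-C_0)\|\rho_k\|_2^2<C_0\varepsilon_k^2$. So $\varepsilon_k>0$ for large $k$, and, using \eqref{basic} again,
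$$
\|\rho_k\|_2=o(\varepsilon_k),\qquad\|p_k\|_\infty+\|r_k\|_2=O(\varepsilon_k),\qquad\operatorname{mes}B_k\to0 .
$$

Put $\pi_k=p_k/\varepsilon_k$ and $q_k=r_k/\varepsilon_k$. The pairs $(y_k,\pi_k)$ are uniformly bounded, and their derivatives $(z_k,q_k)$ are bounded in $L^2$. Along a subsequence, the pairs converge uniformly to an absolutely continuous pair $(\bar x,\bar p)$, and the derivatives converge weakly to $(\dot{\bar x},\dot{\bar p})$. Clearly $\bar x(0)=x_0$ and $|\bar p(T)|=1$. Passing to the limit in $e_k=|e_k|\pi_k(T)$, we get
\begin{equation}\label{end}
\bar x(T)-x_T=\alpha\bar p(T),\qquad\alpha\ge0,\qquad\alpha=0\ \text{ if }\ell=1,2 .
\end{equation}

Let $V(t)=\{u^*(t)\}$ if $\ell=1$, and $V(t)=U$ otherwise. Pass to a further subsequence for which $\sum\operatorname{mes}B_k<\infty$ and, almost everywhere, $\rho_k/\varepsilon_k\to0$ and (if $\ell=1$) $u_k\to u^*$. Almost every $t$ lies in only finitely many $B_k$. Fix a moment $t$ with all these properties.

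By statement 1) of Lemma~\ref{Lpt}, the sequence $q_k(t)$ is bounded. Hence $\hat x_k:=x_k+s_k=y_k+\varepsilon_kq_k+s_k$ tends to $\bar x$ at $t$. For large $k$ we have $u_k\in U$ and $|z_k-f(\hat x_k,u_k,t)|\le1/k$ at $t$. Apply statement 3) of Lemma~\ref{Lpt} to the perturbed problem and remove the term $h_k$. For the unperturbed function $\sigma$ this gives
$$
\sigma(t,\hat x_k,u_k,\pi_k,q_k)\le 2L\rho_k(t)/\varepsilon_k+|\pi_k(t)|/k\to0 .
$$
Every cluster point of $u_k(t)$ lies in $V(t)$. So every cluster point of the bounded sequence $(z_k(t),q_k(t))$ lies in $\Gamma(t,\bar x(t),\bar p(t),V(t))$, and the distance from the sequence to this set tends to zero.

By Mazur's lemma, some convex combinations of the tails of $(z_k,q_k)$ converge almost everywhere to $(\dot{\bar x},\dot{\bar p})$. As $\operatorname{co}\Gamma$ is convex and compact, \eqref{ext} follows. Together with \eqref{end}, this contradicts $E_\ell$.

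\emph{Proof that c) implies a).} Suppose that $E_\ell$ fails, so that some pair $(\bar x,\bar p)$ satisfies \eqref{ext} and \eqref{end}. We construct stationary points that are not solutions in arbitrarily small perturbations of the problem. Let $\theta>0$ be small. All constants below, including those in $O(\theta)$, are independent of $t$ and $\theta$.

By Carath\'eodory's theorem and the definition of $Q$, for almost every $t$ there are weights $\lambda_i\ge0$ with sum one and points $(x^i,u^i,q^i)\in\R^n\times U\times\R^n$, $i=0,\dots,2n$, such that
\begin{gather}
|x^i-\bar x(t)|\le\theta,\qquad\operatorname{dist}(u^i,V(t))\le\theta,\qquad|q^i|\le L|\bar p(t)|,\label{c1}\\
\sigma(t,x^i,u^i,\bar p(t),q^i)\le\theta,\label{c2}\\
\Big|\sum_i\lambda_if(x^i,u^i,t)-\dot{\bar x}(t)\Big|\le\theta,\qquad\sum_i\lambda_iq^i=\dot{\bar p}(t).\label{c3}
\end{gather}
By the selection theorem they can be chosen measurable in $t$. Split $[0,T]$ into intervals of length at most $\theta$. On each of them apply Lyapunov's theorem to the functions $(f(x^i,u^i,t),q^i)$. Let $(\hat x,u,q)(t)$ be the triple with the resulting index $i(t)$, and put
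$$
z(t)=f(\hat x(t),u(t),t),\qquad y(t)=x_0+\int_0^tz\,d\tau,\qquad\pi(t)=\bar p(T)-\int_t^Tq\,d\tau .
$$
At the partition points, $|y-\bar x|\le T\theta$ and $\pi=\bar p$ by \eqref{c3}. All derivatives involved are bounded, so $y-\bar x=O(\theta)$ and $\pi-\bar p=O(\theta)$ on $[0,T]$. In particular, $|\pi|$ is bounded away from zero. By \eqref{c2} and \eqref{sig} there is a constant $c$ such that
\begin{equation}\label{c4}
\sigma(t,\hat x(t),u(t),\pi(t),q(t))\le c\theta .
\end{equation}

Take $\kappa=1$ if $\ell=1,2$, and $\kappa=\theta$ if $\ell=3$. Then $\varepsilon:=\kappa(\alpha+\theta)=O(\theta)$. Define
\begin{gather*}
x=y+\varepsilon q,\qquad s=\hat x-x,\qquad\tilde x_T=y(T)-(\alpha+\theta)\bar p(T),\\
h(x',u',t)=c\theta\,\frac{\pi(t)}{|\pi(t)|^2}\,\min\big\{1,\ |(x',u')-(x(t),u(t))|\big\}.
\end{gather*}
By \eqref{end} and \eqref{c1}, these data form an $O(\theta)$-perturbation. In this perturbed problem the point $\xi=(x,z,u)$ has
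$$
\varphi=0,\qquad e=(\alpha+\theta)\bar p(T)\ne0,\qquad r=\varepsilon q,\qquad p=\varepsilon\pi .
$$
Near $(x(t),u(t))$, the term $h$ adds $c\theta|(x',u')-(x(t),u(t))|$ to $\langle\pi(t),f(x'+s(t),u',t)\rangle$. By \eqref{c4}, the function $\sigma$ of the perturbed problem vanishes at $(t,x,u,\pi,q)$. By homogeneity it vanishes at $(t,x,u,p,r)$. Since $p=O(\theta)$, statement 4) of Lemma~\ref{Lpt} gives $\rho=0$.

Thus $\xi$ is stationary and $0<I(\xi)=O(\theta)$. The points $\xi$ lie in one set $X_R$ for all small $\theta$, and $\|u-u^*\|_2=O(\theta)$ if $\ell=1$. For this $R$, statement c) fails with every $\delta$.
\end{proof}

\begin{remark}
Suppose that $f$ is continuously differentiable in $(x,u)$ and $u^*(t)\in\operatorname{int}U$. Along $u^*$ we then have $Q=\{-f_x^\top p\}$ if $f_u^\top p=0$, and $Q=\varnothing$ otherwise. So $E_1$ is the controllability of the linearized system. In general \eqref{ext} is modelled on the partially convexified Euler--Lagrange inclusion of \citet{M95} and \citet{I97}. The use of slopes for error bounds comes from metric regularity theory \citep{I15}. So does the idea of destroying regularity by a small Lipschitz perturbation \citep{DLR03}.
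\end{remark}

We now verify the criteria for two classes of systems. Let $m=1$, $\underline u<\overline u$, and write $x_{n+1}=u$. Following \citet{K73}, call the system \emph{triangular} if $f_i$ depends only on $x_1,\dots,x_{i+1},t$ and, on each bounded set, its difference quotients in $x_{i+1}$ are at least some $\mu>0$ independent of $t$. Call a triangular system a \emph{cooperative chain} if, for $i\ge2$, the function $f_i$ is nondecreasing in $x_{i-1}$ and does not depend on the preceding coordinates. No smoothness is required, and the Lipschitz constants and $T$ are arbitrary.

For $v\in\R^d$ and $\varsigma=\pm1$, let $\nu_\varsigma(v)$ be the greatest length of a subsequence of nonzero coordinates whose signs alternate and end with $\varsigma$. It is zero if there is no such subsequence. The function $\nu_\varsigma$ is lower semicontinuous, and $\nu_{-\varsigma}\le\nu_\varsigma+1$. The next lemma is a form of the variation diminishing property of tridiagonal systems \citep{S70,S84}. We prove the version that we need.

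\begin{lemma}\label{Lsign}
Let $\dot v=A(t)v-\varsigma b(t)\mathbf e_d$, where $A$ and $b$ are bounded and measurable, $b\ge0$, and $A(t)$ is tridiagonal with nonnegative off-diagonal entries. Then $\nu_\varsigma(v(t))$ is nonincreasing.
\end{lemma}

\begin{proof}
Three operations do not increase $\nu_\varsigma$. The first is multiplication of a coordinate by a positive number.

The second is addition to $v_i$ of a nonnegative multiple of a neighbouring coordinate. Suppose that an alternating subsequence of the new vector uses the index $i$ with a sign that $v_i$ did not have. Then the neighbour has this sign. It is therefore not in the subsequence, and it can replace $i$.

The third is addition of a nonnegative multiple of $-\varsigma\mathbf e_d$. A subsequence can use the index $d$ only with the sign $\varsigma$, and then $v_d$ had this sign before.

On a time interval of small length $\lambda$, the equation takes $v$ to $(\mathrm{Id}+\int A)v-\varsigma(\int b)\mathbf e_d+O(\lambda^2)$. Up to $O(\lambda^2)$, the matrix $\mathrm{Id}+\int A$ is the product of the matrices $\mathrm{Id}+(\int A_{ij})\mathbf e_i\mathbf e_j^\top$ with $|i-j|\le1$. On a fixed interval these errors accumulate to $O(\lambda)$. Hence, for $t'<t''$, the vector $v(t'')$ is a limit of vectors obtained from $v(t')$ by the three operations. Lower semicontinuity finishes the proof.
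\end{proof}

\begin{theorem}\label{T3}
1) Let the system be triangular and $\kappa\in(0,1]$. Every stationary point with $\underline u<u(t)<\overline u$ on a set of positive measure is a solution, and $E_1$ holds at this solution.

2) For a cooperative chain, $E_3$ (and hence $E_2$) holds for every $x_T\in\operatorname{int}\mathcal R$. The targets $x_T\in\mathcal R$ for which it fails form a set of measure zero.
\end{theorem}

\begin{proof}
Take $L$ and $\mu$ for a ball containing a neighbourhood of all the points considered. Let $\mathcal A$ be the set of $n\times n$ matrices with $|A_{ij}|\le L$, $A_{i,i+1}\ge\mu$, and $A_{ij}=0$ for $j>i+1$. For a chain, require also $A_{i,i-1}\ge0$ and $A_{ij}=0$ for $j<i-1$.

The set $\mathcal A^\top p=\{A^\top p:A\in\mathcal A\}$ is a product of segments. The $j$-th segment contains the difference quotients of $\langle p,f\rangle$ in $x_j$. Varying $x_j$ in both directions shows that the distance from $-q_j$ to this segment is at most $\sigma(t,x,u,p,q)$. Varying $u$ shows that $\sigma\ge\mu|p_n|$ if $p_n>0$ and $u>\underline u$, or if $p_n<0$ and $u<\overline u$. Therefore $q\in Q(t,x,u,p)$ implies
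\begin{equation}\label{bb}
-q\in\mathcal A^\top p,\qquad u=\underline u\ \text{ if }p_n>0,\qquad u=\overline u\ \text{ if }p_n<0 .
\end{equation}
By convexity and the selection theorem, every extremal satisfies $\dot{\bar p}=-A(t)^\top\bar p$ with a measurable $A(t)\in\mathcal A$.

We use the following observation. Let $p$ be absolutely continuous, and let $p_n=0$ and $-\dot p\in\mathcal A^\top p$ almost everywhere on a measurable set $G$. Then $p=0$ almost everywhere on $G$. Indeed, if $p_j,\dots,p_n$ vanish there and $j\ge2$, then $\dot p_j=0$ almost everywhere on $G$, while $|\dot p_j|\ge\mu|p_{j-1}|$. Since $\bar p$ never vanishes, it follows that $\bar p_n\ne0$ almost everywhere for every extremal.

For statement 1), let $G=\{t:\underline u<u(t)<\overline u\}$. By Lemma~\ref{Lpt}, $\dot p=r\in Q(t,x,u,p)$ on $G$. By \eqref{bb} and the observation, $p$ has a zero, and Theorem~\ref{T1} shows that $\xi$ is a solution. An extremal along $u$ would have $\bar p_n=0$ on $G$ by \eqref{bb}, which is impossible.

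For statement 2), take any extremal. By \eqref{bb}, $\bar x$ is the trajectory of the control $\bar u$ equal to $\underline u$ where $\bar p_n>0$ and to $\overline u$ where $\bar p_n<0$.

Suppose that $\bar p_n$ has nonzero values of alternating signs at $t_1<\dots<t_N$, the last sign being $\varsigma$. Put
$$
w^i=\big(\bar p(t_i),\bar p_n(t_{i+1}),\dots,\bar p_n(t_N)\big)\in\R^{n+N-i}.
$$
Then $\nu_\varsigma(w^1)\ge N$. Apply Lemma~\ref{Lsign} in reversed time on $[t_i,t_{i+1}]$, with $b=0$ and the matrix $A^\top$ extended by zeros. Repeating a coordinate does not change $\nu_\varsigma$, so we get $\nu_\varsigma(w^i)\le\nu_\varsigma(w^{i+1})$. One more application, on $[t_N,T]$, gives
\begin{equation}\label{low}
N\le\nu_\varsigma(\bar p(T))\le n .
\end{equation}
Take $N$ maximal. Then $[0,T]$ splits into $N$ consecutive intervals such that $\varsigma_i\bar p_n\ge0$ on the $i$-th one, where $\varsigma_i=(-1)^{N-i}\varsigma$. In particular, $\bar u$ has at most $n-1$ switchings.

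Let $(x,u)$ be any pair satisfying \eqref{sys}, and put $v=\bar x-x$. Changing the arguments of $f$ one at a time, we obtain
$$
\dot v=\hat A(t)v+\beta(t)(\bar u-u)\mathbf e_n,\qquad v(0)=0 .
$$
The coefficients are bounded measurable difference quotients (taken to be zero where the increment is zero). Thus $\beta\ge0$, and $\hat A$ is tridiagonal with nonnegative off-diagonal entries. On the $i$-th interval $\varsigma_i(\bar u-u)\le0$, so $\nu_{\varsigma_i}(v)$ does not increase there by Lemma~\ref{Lsign}. Passing from $\varsigma_i$ to $\varsigma_{i+1}$ adds at most one. Since $v(0)=0$,
\begin{equation}\label{up}
\nu_\varsigma\big(\bar x(T)-x(T)\big)\le N-1 .
\end{equation}

By \eqref{low} and \eqref{up}, no point $\bar x(T)-\alpha\bar p(T)$ with $\alpha>0$ belongs to $\mathcal R$. So if $x_T\in\mathcal R$ violates $E_3$, then $x_T=\bar x(T)$ for some extremal, and $x_T\notin\operatorname{int}\mathcal R$. Moreover, $x_T$ is reached by a control with values $\underline u,\overline u$ and at most $n-1$ switchings. The endpoint of such a control is a locally Lipschitz function of the $n-1$ switching times, by Gronwall's inequality. These endpoints form a null set in $\R^n$.
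\end{proof}

\section{Pointwise Descent Method}

The method of \citet{F22} finds a direction at each time moment and then makes one common line search. We keep the independence of the time moments but choose the whole displacement pointwise. Fix $\xi_{(0)}\in X$. Given $\xi_{(k)}$, apply Lemma~\ref{Lstep} with $M=K$ and put
$$
\xi_{(k+1)}=\xi_{(k)}^+=\xi_{(k)}+\Delta_{(k)} .
$$
Any measurable choice of minimizers in \eqref{sub} is allowed.

This is the proximal gradient method for the splitting \eqref{I}. It was applied to nonconvex control costs by \citet{NW21}. Our passage from an error bound to a convergence rate follows the scheme of \citet{P63} and \citet{ABS13}. What is specific here is the bound \eqref{EB} and the uniform estimate of the iterates needed to apply it.

\begin{theorem}\label{T4}
For every system, weight and initial point,
\begin{equation}\label{res}
\|\rho_{(k+1)}\|_2^2\le8K\big(I(\xi_{(k)})-I(\xi_{(k+1)})\big).
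\end{equation}
Hence $\rho_{(k)}\to0$ in $L^2$ and almost everywhere, and
$$
\min_{1\le k\le N}\|\rho_{(k)}\|_2^2\le\frac{8(1+T+T^2)\,I(\xi_{(0)})}{N}.
$$
\end{theorem}

\begin{proof}
We have $g^+-g=H\Delta$. By \eqref{dec} and \eqref{H}, $\|\rho^+\|_2\le\|(H-2K)\Delta\|_2\le2K\|\Delta\|_2$. The first inequality in \eqref{dec} now gives \eqref{res}. Summation gives $\int_0^T\sum_{k\ge1}\rho_{(k)}^2\,dt\le8KI(\xi_{(0)})$, which implies the rest.
\end{proof}

Put $\psi(t)=\varphi(\xi(t),t)+\frac12|r(t)|^2$ and $Z=\{\xi\in X:\psi\le1\}$. This set does not depend on $\kappa$. It contains $(x,\dot x,u)$ for every pair $(x,u)$ satisfying \eqref{sys}. In the rest of the section we assume the a priori bound
\begin{equation}\label{apr}
Z\subset X_R\quad\text{for some }R .
\end{equation}
By Gronwall's inequality for $y$, this holds, for instance, if $|f(x,u,t)|\le c(1+|x|)$ whenever $\operatorname{dist}(u,U)\le1$.

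\begin{lemma}\label{Linv}
There is $\delta_0>0$, independent of $\kappa$, such that $\xi\in Z$ and $I(\xi)\le\delta_0$ imply $\xi^+\in Z$.
\end{lemma}

\begin{proof}
Put $\omega=(1+\sqrt T)\sqrt{2\delta_0}$ and assume that $\omega\le1$. By the definition of $p$ and by \eqref{dec}, the functions $|p|$, $|p^+|$ and $|\Delta y|$ do not exceed $\omega$. Since $|r|\le\sqrt2$, we have $|g|\le2$. Inequality \eqref{cmp} then gives $|\Delta|^2\le1+2|\Delta|$, so $|\Delta|\le3$ and $\xi^+\in X_{R+3}$. Take $L\ge1$ valid on the ball of radius $R+4$.

From $r^+=r+\Delta x-\Delta y$ and $|r+\Delta x|\le9/2$ we get
$$
\tfrac12|r^+|^2\le\tfrac12|r|^2+\langle r,\Delta x\rangle+\tfrac12|\Delta|^2+5\omega .
$$
Add \eqref{cmp} and use $K\ge1$ and $|\langle p,\Delta z\rangle|\le3\omega$. This gives $\psi^+\le1+8\omega-\frac12|\Delta|^2$.

Suppose that $\psi^+(t)>1$. Then $|\Delta(t)|\le4\sqrt\omega$, and by \eqref{dec}
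$$
\rho^+(t)\le(2K+1)|\Delta(t)|+3\omega\le(8K+7)\sqrt\omega .
$$
Choose $\delta_0$ so small that $L(16K+15)\sqrt\omega<1$. Then $L(|p^+|+2\rho^+)<1$ at $t$. Statements 1) and 2) of Lemma~\ref{Lpt} give $|r^+(t)|<1$ and $\varphi(\xi^+(t),t)=0$. So $\psi^+(t)<1/2$, a contradiction.
\end{proof}

\begin{theorem}\label{T5}
Assume \eqref{apr} and $E_\ell$ for some $\ell\in\{1,2,3\}$. There are $\delta_1,C>0$ with the following property. Let $\xi_{(0)}\in Z$ satisfy $N_\ell(\delta_1)$ and $I(\xi_{(0)})\le\delta_1$. Then the whole sequence $\xi_{(k)}$ converges in $L^2$ to a solution $\xi_{(\infty)}$, and with $\vartheta=8KC/(8KC+\kappa)<1$,
$$
I(\xi_{(k)})\le\vartheta^kI(\xi_{(0)}),\qquad\|\xi_{(k)}-\xi_{(\infty)}\|_2\le\frac{\sqrt{2I(\xi_{(0)})}}{1-\sqrt\vartheta}\,\vartheta^{k/2}.
$$
In particular, under $E_3$ there is $\kappa_0>0$ such that for $\kappa\le\kappa_0$ this holds from every starting point $(x,\dot x,u)$ satisfying \eqref{sys}.
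\end{theorem}

\begin{proof}
Take $\delta$ and $C$ from statement b) of Theorem~\ref{T2} for the number $R$ in \eqref{apr}. Let $\delta_1\le\min\{\delta,\delta_0\}$. If $\ell=1$, then $\kappa=1$ and $\vartheta$ is fixed, and we also require $\delta_1+\sqrt{2\delta_1}/(1-\sqrt\vartheta)\le\delta$.

The values $I(\xi_{(k)})$ do not increase, so all iterates lie in $Z$ by Lemma~\ref{Linv}. Suppose that $I(\xi_{(i)})\le\vartheta^iI(\xi_{(0)})$ for $i\le k$. By \eqref{dec},
\begin{equation}\label{len}
\|\Delta_{(i)}\|_2\le\sqrt{2I(\xi_{(0)})}\,\vartheta^{i/2},\qquad i\le k .
\end{equation}
Hence $\xi_{(k+1)}$ satisfies $N_\ell(\delta)$. From \eqref{EB} and \eqref{res},
$$
\kappa I(\xi_{(k+1)})\le8KC\big(I(\xi_{(k)})-I(\xi_{(k+1)})\big),
$$
that is, $I(\xi_{(k+1)})\le\vartheta I(\xi_{(k)})$. This completes the induction.

By \eqref{len}, the sequence converges in $L^2$, at the stated rate, to a point of $X_R$. The functional $I$ is $L^2$-continuous on $X_R$, so the limit is a solution. Finally, at a point $(x,\dot x,u)$ satisfying \eqref{sys} we have $I\le\kappa(R+|x_T|)^2/2$, which is at most $\delta_1$ for small $\kappa$.
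\end{proof}

\section{Examples}

The first example shows that, without a criterion, the hypothesis $I=0$ cannot be weakened to $I\le\delta$. This is so even for the unperturbed problem on $X^0$ with a target interior to $\mathcal R$.

\begin{example}\label{Edead}
Consider the system with a dead zone
$$
\dot x=\max\{u,0\},\qquad|u|\le1,\qquad x(0)=0,\qquad x(1)=1/2 .
$$
For $a\in(0,1/2)$ take $u=1$ on $[0,a)$ and $u=-1$ on $[a,1]$, with its trajectory $x$ and $z=\dot x$. Then $\varphi=0$, $r=0$ and $p\equiv\kappa(a-1/2)<0$. Both $u=1$ and $u=-1$ are local minimum points of $p\max\{u,0\}$ on $[-1,1]$. By statement 4) of Lemma~\ref{Lpt} with $L=1$, the point is stationary. The value $I=\kappa(a-1/2)^2/2$ is positive and can be arbitrarily small.
\end{example}

\begin{example}
Consider the steering problem for the train model of \citet{O83} and \citet{F22}:
$$
\dot x_1=x_2,\qquad\dot x_2=u-c_1x_2|x_2|-c_2x_2,\qquad|u|\le2/3 .
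$$
Here $c_1=0.78\cdot10^{-4}$, $c_2=0.28\cdot10^{-3}$, $x(0)=(0,0)$ and $x(48)=(200,0)$. This system is a cooperative chain.

To see that the target is interior to $\mathcal R$, take $x_2(t)=at(48-t)+bt$. The endpoint is $(18432a+1152b,\,48b)$, an invertible linear function of $(a,b)$. It equals $x_T$ for $a=200/18432$ and $b=0$. For these values $|\dot x_2|<0.521$ and $0\le x_2\le6.25$, so the required control satisfies $|u|<0.53$. Hence all nearby pairs $(a,b)$ are admissible too.

On $Z$ we have $|r|\le\sqrt2$, $|u|\le5/3$ and $|z-f|\le1$. Where $|y_2|>\sqrt2$, the numbers $x_2$ and $y_2$ have the same sign, so $|y_2|$ grows at a rate of at most $8/3$. This bounds $y_2$, then $x_2$, $z$, $y_1$ and $x_1$, and gives \eqref{apr}.

Theorems~\ref{T2}, \ref{T3} and \ref{T5} now apply. For $\kappa=1$, condition \eqref{stat} characterizes the solutions among the points of $X_R$ where $I$ is small. For small $\kappa$ it characterizes them in all of $X_R$, and the method converges geometrically from every admissible initial control. These conclusions concern steering only, not the energy cost that is also minimized in the cited papers.
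\end{example}

\section{Discussion}

The separation of $x$ and $z$ was introduced to simplify the quasidifferential. Lemma~\ref{Lpt} shows that it does more. The mismatch $r=x-y$ is the derivative of an adjoint function $p$, which is known explicitly at every point $\xi$. Gronwall's inequality then controls all the penalty terms by the residual and a single value of $p$. As this value tends to zero, false stationary points turn into extremals, and every extremal arises in this way from perturbed problems.

The results have the following limits.

1) Theorem~\ref{T2} characterizes sufficiency that is stable under the perturbations \eqref{pert}. For one fixed problem, sufficiency may hold although the criteria fail. An example is a linear system with a target on the boundary of $\mathcal R$, where $I$ is convex.

2) The sufficient conditions apply in particular to points of $X^0$. The points constructed in the converse part of Theorem~\ref{T2}, and the controls produced by the method, are in general only measurable.

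3) The constants in Theorems~\ref{T2} and~\ref{T5} come from a compactness argument and are not explicit, unlike the constant in Theorem~\ref{T4}.

4) The method needs a global minimizer of the $(2n+m)$-dimensional problem \eqref{sub}, which may cost more than a Hausdorff deviation. For piecewise affine $f$ this amounts to finitely many convex quadratic programs. Inexact minimization and discretization in time are not analysed here.

\section{Conclusion}

For every Lipschitz system, the hypothesis $I=0$ in Fominyh's sufficient condition can be replaced by one vector equation $p(\tau)=0$. It can be dropped, stably under perturbations, exactly when the corresponding extremals are absent, and then a quadratic error bound holds. For cooperative chains with an interior target and a small terminal weight, this is true on arbitrary bounded sets. Under the criteria and an a priori bound, a method whose subproblems are independent in time converges geometrically to a solution of the control problem.

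\end{document}
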